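\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Regret in Latent Contextual Bandits:\\
The Cost of a New User and the Number of Past Users Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent contextual bandit, $U$ users arrive one after another for $T$
interactions in total, and each follows one of $N$ unknown linear reward models
in $\R^d$. With $K$ arms, Zhou and Brunskill obtained regret
$O(\sqrt{UT\min\{K,N\}\ln N})$ for large $U$, provided that the models can be
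recovered from data. We give an algorithm that needs no recovery condition and
has leading term $O(\sqrt{UT\min\{N_\pi,\,m\ln(eN/m)\}})$. Here
$m=\min\{K,N,d\}$, and $N_\pi=(\sum_h\sqrt{\pi_h})^2\le N$ depends on the unknown
class frequencies $\pi$. When $K,d\ge N$, this term is optimal up to a constant
for every $\pi$ without a majority class. For unrestricted arm sets we also
determine the minimax regret up to logarithmic factors, for every number of
users, session length, dimension and $N\ge2$. It has five regimes, and the last
begins at about $d^3$ users. The algorithm is explicit but takes exponential time.
\end{abstract}

\section{Introduction}
A recommender has only a few interactions in which to discover what a newcomer
likes, but it has usually served many other people. Two questions follow. How
small can that experience make the regret on a new user? How many past users does
it take?

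One option is to fit a single linear bandit to everybody, which has linear regret
when users disagree. Another is to start afresh with each user, which costs
$\tilde O(d\sqrt L)$ in every session of length $L$~\cite{oful}. Zhou and
Brunskill~\cite{zb} studied an intermediate model in which users fall into $N$
hidden classes. Their algorithm, LCB, estimates the class models and then selects
among the $N$ resulting policies. Their main theorem gives regret
$O(\sqrt{L\min\{K,N\}\ln N})$ per user once there are enough users. It rests on
the guarantee for Spectral Experts~\cite{cl}, which requires i.i.d.\ data,
linearly independent models and well-conditioned contexts. The number of users
needed depends on these conditions through constants that the bound hides.

Later work treats several neighboring problems. Hong et al.~\cite{hong} obtain
$O(\sqrt{NL\ln L})$ per user when the models are given. Clustering of
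bandits~\cite{club} uses separated classes and diverse contexts. For fixed arms
without features and users who return at random, the line of
work~\cite{pal,lee,lu} reaches $\tilde O(\sqrt{N(U+K)T})$. For sequences of
multi-armed tasks, regret can adapt to the number of optimal arms~\cite{azizi} or
to the Tsallis entropy of the estimated optima~\cite{khodak}. Duong et
al.~\cite{duong24,duong26} learn a subspace shared by a sequence of linear tasks
on a fixed ellipsoid. To our knowledge, the best bound available for general
contexts and unknown models comes from the reduction to online
regression~\cite{fr,fgmz}. It pays $\sqrt{L\min\{K,d\}\ln N}$ for each user,
however many came before.

In this paper we answer both questions. We remove the recovery conditions from the
theorem of Zhou and Brunskill, and replace its factor $N\ln N$ by an effective
number of classes $N_\pi\le N$, which can stay bounded as $N$ grows. We show that
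$N_\pi$ is the right quantity. We then show that, for unrestricted arm sets, the
lower-order terms of our bounds give the minimax regret for every number of users.
The main idea is to learn a chain of nested subspaces that narrows in on the
current user. Such a chain can be tested with second moments of the rewards, even
when the class models cannot be identified.

\section{Our Approach}
\subsection{Problem Formulation}
There are unknown vectors $\beta_1,\dots,\beta_N$ in the unit ball of $\R^d$ and
unknown noise levels $\sigma_1,\dots,\sigma_N\le1$. Users $u=1,\dots,U$ are served
in turn. When user $u$ arrives, the environment fixes a class $c_u$, a session
length $T_u\ge1$ and contexts $A_1,\dots,A_{T_u}$. Each context is a nonempty set
of at most $K$ arms in the unit ball. These choices may be random, and may depend
on the models and on everything that happened with earlier users. This covers
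i.i.d.\ classes and contexts as well as arbitrary fixed sequences.

The learner knows $N,d,K,U$ and a bound $T\ge\sum_uT_u$. As in the analysis
of~\cite{zb}, it is told $T_u$ on arrival. In round $t$ of the session it sees
$A_t$, chooses $x_t\in A_t$ and observes
\[
y_t=x_t^\top\theta+\zeta_t,\qquad \theta=\beta_{c_u},
\]
where $\zeta_t\sim\mathcal N(0,\sigma_{c_u}^2)$ is fresh noise. The class is never
revealed. The expected regret is
\[
\Reg=\E\sum_{u=1}^U\sum_{t=1}^{T_u}\max_{x\in A_t}(x-x_t)^\top\beta_{c_u}.
\]
Let $\pi_h=\frac1U\sum_u\Pr(c_u=h)$ be the frequency of class $h$, which the
learner does not know. We write
\[
N_\pi=\Big(\sum_h\sqrt{\pi_h}\Big)^2,\quad k=\min\{K,d\},\quad r=\min\{N,d\},
\quad m=\min\{K,N,d\},\quad \ell=\ln(3NT).
\]
For $G\succeq0$ and a subspace $W$, put $\|v\|_G^2=v^\top Gv$ and
$\dist_G(v,W)=\min_{w\in W}\|v-w\|_G$.

\subsection{Nested Subspace Bandits}
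Our algorithm, Nested Subspace Bandits (NSB), labels each round as a \emph{fit} or
a \emph{probe}. Rewards from fits are used at once. Rewards from probes are not
read until the session ends, so their noise is independent of the arms played in
that session. Sample splitting of this kind goes back to Auer~\cite{auer}. The
parameters are
\begin{gather*}
J=\lfloor\log_2m\rfloor,\qquad \tau=64\ell,\qquad
\eta=\min\{1/\tau,\sqrt{d/U}\},\qquad \lambda=\tau\eta\in[1/T,1],\\
D=N\ell\sqrt{dU}+Nd\ell^2,\qquad b=\sqrt{D/(kT)},\qquad
\underline a=32\ell(J+1)b .
\end{gather*}
Let $\mathcal C$ be a $1/T$-net of the unit ball with $|\mathcal C|\le(3T)^d$. An
\emph{expert} $\xi$ consists of an ordered list
$B=(\tilde\beta_1,\dots,\tilde\beta_N)\in\mathcal C^N$ and exploration weights
$a_0,\dots,a_J\in\{\underline a,2\underline a,\dots,T\underline a\}$. There are at
most $e^{2Nd\ell}$ experts. We set $a_{J+1}=b$ and
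$\alpha(\xi)=\sum_{j\le J}2^ja_j$, and note that
\begin{equation}\label{eq:small}
\sum_{j\le J}b/a_j\le1/(32\ell).
\end{equation}
For each user $u$, NSB does the following.
\begin{enumerate}
\item It forms a distribution $P_u$ over experts, which is fixed for the session.
\item In each round it forms an estimate $\hat\theta_t$ of $\theta$ and picks an
arm as in Section~\ref{sec:act}.
\item After the session it scores every expert and updates the prior behind
$\hat\theta_t$, as in Section~\ref{sec:learn}.
\end{enumerate}
Each expert carries two objects within a session. We usually omit $\xi$ from their
notation.

\paragraph{A chain of subspaces.}
Let $\mathcal L_t(\beta)=\exp(-\frac14\sum_{s<t,\ s\text{ a fit}}(y_s-x_s^\top\beta)^2)$
and $n_j=2^{j-1}$. For $1\le j\le J$, define a distribution on classes by
\[
w_{t,j}(h)\propto\min\{1,(n_j/h)^2\}\,\mathcal L_t(\tilde\beta_h).
\]
Let $W_{t,0}=\{0\}$. Let $W_{t,j}$ be spanned by $W_{t,j-1}$, the estimate
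$\hat\theta_t$, the mean $\sum_hw_{t,j}(h)\tilde\beta_h$, the first $n_j$ vectors
of $B$, and the $n_j$ vectors of $B$ with the largest weights $w_{t,j}$. Then
$\dim W_{t,j}\le3n_j+j\le2^{j+1}$. With $V=\operatorname{span}B$, complete the
chain by $W_{t,J+1}=V+\R\hat\theta_t$ and $W_{t,J+2}=\R^d$.

\paragraph{A ridge regression on the probes.}
Let $\Pi$ be the orthogonal projector onto $V$. For a vector $z$ of responses,
define
\[
f_t(z)=\min_{v\in V}\Big\{\lambda\|v\|^2+\sum_{s<t,\ s\text{ a probe}}(z_s-x_s^\top v)^2\Big\},
\qquad f=f_{T_u+1}.
\]
The minimizer is linear in $z$, and we write it as $R_tz$. Put
\[
\lev_t(x)=x^\top\Pi\Big(\lambda I+\sum_{s<t,\ s\text{ a probe}}\Pi x_sx_s^\top\Pi\Big)^{-1}\Pi x,
\qquad\text{so that}\quad \|R_t^\top x\|^2\le\lev_t(x).
\]
The arms \emph{covered} by the expert are $A_t^\xi=\{x\in A_t:\lev_t(x)\le1\}$. For
a distribution $p$ on $A_t$, let $G_t(p)=\sum_{x\in A_t^\xi}p(x)xx^\top$. In rounds
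called \emph{free}, NSB draws its arm from a distribution $p_t$, and we write
$G_t=G_t(p_t)$.

\subsection{Learn Subspaces from Past Users}\label{sec:learn}
\subsubsection{Learn the Estimate}
NSB keeps two distributions $\rho_u^1,\rho_u^2$ on $\mathcal C^N$, both initially
uniform. Let $q_h\propto h^{-2}$ on $\{1,\dots,N\}$. The prior for user $u$ is the
law of $\tilde\beta_h$ when $B\sim(\rho_u^1+\rho_u^2)/2$ and $h\sim q$. The estimate
$\hat\theta_t$ is the mean of this prior after reweighting by $\mathcal L_t$. After
the session, let $\bar{\mathcal L}_u(B)=\sum_hq_h\mathcal L_{T_u+1}(\tilde\beta_h)$
and set
\begin{equation}\label{eq:soft}
\rho_{u+1}^i(B)=\rho_u^i(B)\Big(1-\gamma_i+\gamma_i
\frac{\bar{\mathcal L}_u(B)}{\E_{\rho_u^i}\bar{\mathcal L}_u}\Big),
\qquad\gamma_1=1,\quad\gamma_2=\frac1{2U}.
\end{equation}
The first update is exponential weights and the second is
Soft-Bayes~\cite{soft}. The first controls the total error. The second controls the
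error on the few users for whom it is large.

\subsubsection{Learn the Experts}
If $T_u<2r$, every expert has $g_u=0$ and score $0$. Otherwise the session will have
$n\ge2r$ probes, and for $z\in\R^n$ we define
\[
g_u(z)=f(z)+\sum_{t\text{ free}}\ \sum_{j=0}^J\frac b{a_j}
\dist_{G_t}(R_tz-\hat\theta_t,W_{t,j})^2 .
\]
Here $f(z)=z^\top Qz$, where $Q=(I+X\Pi X^\top/\lambda)^{-1}$ and the rows of $X$
are the probed arms. Thus $0\preceq Q\preceq I$, and $I-Q$ has rank at most $r$. Let
$S\succeq0$ be the matrix of the quadratic part of $g_u-f$. The expert is
\emph{regular} for user $u$ if $\|S\|\le1$ and $\tr S\le r$. If it is not, we replace
$g_u$ by $f$ and $S$ by $0$. With $y$ the vector of probe rewards, the score and the
expert distribution are
\[
\hat g_u(\xi)=\frac{n\,g_u(y)}{\tr(Q+S)},\qquad
P_u(\xi)\propto\exp\Big(-\eta b\,\alpha(\xi)\sum_{u'\le u}T_{u'}
-\eta\sum_{u'<u}\hat g_{u'}(\xi)\Big).
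\]
Dividing by the trace makes the unknown noise variance add the same amount to every
expected score. Exponential weights over a net of fixed subspaces were used earlier
by Duong et al.~\cite{duong24}.

\subsection{Leverage Learned Subspaces for New Users}\label{sec:act}
In the first $2r$ rounds of a session, NSB plays any arm. In a later round, if some
$x\in A_t$ has $P_u(x\in A_t^\xi)<1/2$, it plays that arm. These two kinds of rounds
are \emph{forced}, and they count as probes. All other rounds are free. In a free
round NSB draws $x_t$ from
\begin{equation}\label{eq:design}
p_t\in\arg\max_p\Big\{\sum_xp(x)x^\top\hat\theta_t+
\E_{\xi\sim P_u}\sum_{j=0}^{J+1}a_j\ln\det\big(\Pi_{j+1}G_t(p)\Pi_{j+1}\big)\Big\},
\end{equation}
and an independent fair coin decides whether the round is a fit or a probe. Here
$\Pi_j$ projects orthogonally onto $W_{t,j}$. Each determinant is taken on the span
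of $\Pi_{j+1}A_t^\xi$, and equals $1$ if that span is trivial. The objective is upper
semicontinuous and is finite at the uniform distribution. So a maximizer exists, and
all its determinants are positive.

With a single determinant on the span of $A_t$, rule~\eqref{eq:design} is the
log-determinant barrier of Foster et al.~\cite{fgmz}. The \emph{plain algorithm} uses
that rule with one weight $a$, the same coins and estimates $\hat\theta_t$, and no
experts or forced rounds.

\section{Theoretical Analysis}
Throughout, $\lesssim$ and $\gtrsim$ hide universal constants only. The first theorem
is the improved regret bound. The second shows that its leading term is optimal for
each frequency vector, and the third gives the minimax regret.

\begin{theorem}\label{thm:upper}
Let $M=\min\{N_\pi,\ m\ln(eN/m)\}$. In every environment, NSB satisfies
\begin{equation}\label{eq:main}
\Reg\lesssim\sqrt{UTM}+rU\ell+\ell^3\Big(\sqrt{kNT}\,(dU)^{1/4}+\sqrt{kNdT}\Big).
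\end{equation}
If all $T_u=L$ and $U\ge(2NdL)^4$, then NSB with periodic restarts satisfies
\begin{equation}\label{eq:restart}
\Reg/U\lesssim\sqrt{LM}+r\ln(3NdL).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:freq}
Let $\frac12\ge\pi_1\ge\dots\ge\pi_N>0$ sum to one. Suppose $K,d\ge N$ and all
$T_u=L\ge\sum_h1/\pi_h$. There are models and a fixed context such that, when classes
are drawn i.i.d.\ from $\pi$, every algorithm has $\Reg/U\ge\sqrt{LN_\pi}/128$. This
holds even if the algorithm knows $\pi$ and the models.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $N\ge2$, $K\ge2^d$, all $T_u=L$ and $T=UL$. Define
\[
\Psi=\min\Big\{L,\ d^2,\ \frac{Nd^2}U+\min\Big\{d,\ N+\frac{Nd^{3/2}}{\sqrt U}\Big\}\Big\}.
\]
For all $U,L,d\ge1$, the minimax regret $\Reg^*$ satisfies
$U\sqrt{L\Psi}\lesssim\Reg^*\lesssim\ell^3\,U\sqrt{L\Psi}$.
\end{theorem}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:upper})]
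Relabel the classes so that $\pi_1\ge\dots\ge\pi_N$. Let
$B^\circ=(\beta_1^\circ,\dots,\beta_N^\circ)\in\mathcal C^N$ satisfy
$\|\beta_h^\circ-\beta_h\|\le1/T$, and put
\[
H_j=\sum_{h>n_j}\pi_h\ln(eh/n_j),\qquad 0\le j\le J .
\]
Sums over $t$ run over the free rounds of one session unless stated otherwise. The
expectation $\E_t$ conditions on everything before the draws of round $t$, including
the class and contexts of the session. Define
\begin{gather*}
\varepsilon_t=\E_{x\sim p_t}\big(x^\top(\theta-\hat\theta_t)\big)^2,\qquad
\delta_{t,j}=\dist_{G_t}(\theta-\hat\theta_t,W_{t,j})^2\le\varepsilon_t,\\
\Err_u=\sum_t\varepsilon_t,\qquad
\Pen_u(\xi)=\sum_t\sum_{j=0}^{J+1}\frac b{a_j}\delta_{t,j}.
\end{gather*}
Step 1 bounds the regret by the average of $\Pen_u$ over experts. Steps 2 and 3 bound
the distances $\delta_{t,j}$ for the list $B^\circ$. Steps 4 and 5 show that $P_u$
does almost as well as any expert with that list.

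\medskip\noindent\emph{Step 1: one free round.}
Let $x^*$ be an optimal arm, $\bar x=\E_{x\sim p_t}x$ and $\phi=\theta-\hat\theta_t$.
Set
\[
\nu_j=\one\{x^*\in A_t^\xi\}\,(\Pi_{j+1}x^*)^\top(\Pi_{j+1}G_t\Pi_{j+1})^\dagger\,\Pi_{j+1}x^* .
\]
The $j$th determinant in \eqref{eq:design} has size at most $2^{j+2}$ for $j<J$, at
most $m+1\le2^{J+1}$ for $j=J$, and at most $k$ for $j=J+1$. The derivative of the
objective from $p_t$ towards the point mass at $x^*$ is nonpositive, so
\[
(x^*-\bar x)^\top\hat\theta_t+\E_{P_u}\sum_ja_j\nu_j\le bk+4\E_{P_u}\alpha .
\]
Let $\phi_j\in W_{t,j}$ be nearest to $\phi$ in $\|\cdot\|_{G_t}$, with $\phi_0=0$ and
$\phi_{J+2}=\phi$. The subspaces are nested, so $\phi_{j+1}-\phi_j\in W_{t,j+1}$, and
$\|\phi_{j+1}-\phi_j\|_{G_t}^2\le\delta_{t,j}$ by Pythagoras. For every expert that
covers $x^*$, Cauchy--Schwarz gives
\[
x^{*\top}\phi=\sum_jx^{*\top}(\phi_{j+1}-\phi_j)\le\sum_j\sqrt{\nu_j\delta_{t,j}}
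\le\tfrac12\sum_j(a_j\nu_j+\delta_{t,j}/a_j).
\]
In a free round each arm is covered with $P_u$-probability at least $1/2$. Hence
$x^{*\top}\phi\le\E_{P_u}\sum_j(a_j\nu_j+\delta_{t,j}/a_j)$. For the same reason,
\[
|\bar x^\top\phi|\le2\E_{P_u}\sum_{x\in A_t^\xi}p_t(x)|x^\top\phi|
\le2\E_{P_u}\sqrt{\delta_{t,0}}\le\E_{P_u}(a_0+\delta_{t,0}/a_0).
\]
Adding the three bounds yields
\begin{equation}\label{eq:round}
(x^*-\bar x)^\top\theta\le bk+\E_{P_u}\Big[5\alpha+2\sum_{j=0}^{J+1}\delta_{t,j}/a_j\Big].
\end{equation}

\medskip\noindent\emph{Step 2: the estimate.}
Let $\beta,\beta'$ lie in the unit ball, and let $z=x_t^\top(\beta'-\beta)\in[-2,2]$.
A fit multiplies $\mathcal L_t(\beta)/\mathcal L_t(\beta')$ by
$\exp(-z^2/4-z(y_t-x_t^\top\beta')/2)$. The mean of this factor over the noise is at
most $e^{\|\beta'-\theta\|}e^{-z^2/8}\le e^{\|\beta'-\theta\|}(1-z^2/16)$. Take any
prior on $\beta$, let $O_t=\E_\beta\mathcal L_t(\beta)/\mathcal L_t(\beta')$, and let
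$\bar\beta_t$ be the mean of the prior reweighted by $\mathcal L_t$. A free round is a
fit with probability $1/2$, so Jensen's inequality gives
\begin{equation}\label{eq:drift}
\E_tO_{t+1}\le O_t\,e^{\|\beta'-\theta\|}
\Big(1-\tfrac1{32}\E_{x\sim p_t}\big(x^\top(\beta'-\bar\beta_t)\big)^2\Big).
\end{equation}
Forced rounds leave $O_t$ unchanged.

Apply this with $\beta'=\theta$ and the prior of user $u$. Then
$Z_u=\ln O_{T_u+1}+\Err_u/32$ satisfies $\E e^{Z_u}\le1$. So $\E Z_u\le0$ and
$\E(Z_u-\ln U)_+\le1/U$. Put
\[
\iota_u=\Big|\ln\frac{\mathcal L_{T_u+1}(\beta^\circ_{c_u})}{\mathcal L_{T_u+1}(\theta)}\Big|,
\qquad
\omega_u^i=\ln\frac{\bar{\mathcal L}_u(B^\circ)}{\E_{\rho_u^i}\bar{\mathcal L}_u}.
\]
Each round adds at most $1/T$ to $\E\iota_u$, so $\E\sum_u\iota_u\le1$. Since
$q_h\ge1/(2h^2)$, for both $i=1,2$ we have
\[
\Err_u/32\le Z_u+\ln(4c_u^2)+\iota_u+\omega_u^i .
\]
By \eqref{eq:soft} and $\rho^i_{U+1}(B^\circ)\le1$, we have
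$\sum_u\ln(1-\gamma_i+\gamma_ie^{\omega_u^i})\le Nd\ell$. For $i=1$ this reads
$\sum_u\omega_u^1\le Nd\ell$. For $i=2$, use
$1-\gamma+\gamma e^\omega\ge(1-\gamma)(1+\gamma e^\omega)$ to get
$\sum_u(\omega_u^2-\ln2U)_+\le Nd\ell+1$. As $\tau/32\ge\ln U+\ln(4N^2)+\ln2U$, it
follows that
\begin{equation}\label{eq:err}
\E\sum_u\Err_u\lesssim UH_0+Nd\ell,\qquad
\E\sum_u(\Err_u-\tau)_+\lesssim Nd\ell .
\end{equation}

\medskip\noindent\emph{Step 3: the chain of $B^\circ$.}
Fix an expert with list $B^\circ$, a level $1\le j\le J$ and a user of class $c$. If
$\beta_c^\circ\in W_{t,j}$, then $\delta_{t,j}\le T^{-2}$, because
$\hat\theta_t\in W_{t,j}$. This is always the case when $c\le n_j$.

For $c>n_j$, apply \eqref{eq:drift} with $\beta'=\beta_c^\circ$ and the level-$j$
prior. Rescale $O_t$ so that $O_t=1/w_{t,j}(c)$. Then $O_1\le2n_j(c/n_j)^2$. Let
$\varepsilon_t'$ be the mean square appearing in \eqref{eq:drift}. The function
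$\psi(o)=\ln(1+o/n_j)$ is increasing and concave, so
\[
\E_t\psi(O_{t+1})\le\psi(O_t)+\frac1T-\frac{\varepsilon_t'}{32}\cdot\frac{O_t}{n_j+O_t}.
\]
Given the start of the session, we therefore have
$\E\sum_t\varepsilon_t'\one\{O_t\ge n_j\}\le64\big(2\ln(ec/n_j)+T_u/T\big)$.
If $O_t<n_j$, then $c$ is among the $n_j$ heaviest classes, and
$\beta_c^\circ\in W_{t,j}$. In any case the level-$j$ mean lies in $W_{t,j}$. Hence
$\delta_{t,j}\le2T^{-2}+2\varepsilon_t'\one\{O_t\ge n_j\}$. Sum over users, and use
\eqref{eq:err} for $j=0$, to obtain
\begin{equation}\label{eq:chain}
\E\sum_u\sum_t\delta_{t,j}\lesssim UH_j+Nd\ell\qquad(0\le j\le J).
\end{equation}

\medskip\noindent\emph{Step 4: the probes.}
In this step we condition on the start of a session, which fixes $P_u$, and consider
any one expert. The recursive least squares and determinant identities give
\begin{equation}\label{eq:rls}
f_t(z)=\sum_{s<t,\ s\text{ a probe}}\frac{(z_s-x_s^\top R_sz)^2}{1+\lev_s(x_s)},
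\qquad
\sum_{s\text{ a probe}}\ln(1+\lev_s(x_s))\le r\ln(1+T/\lambda)\le2r\ell .
\end{equation}
A forced round after the first $2r$ adds at least $(\ln2)/2$ to the $P_u$-average of
the second sum. So a session has at most $8r\ell$ forced rounds. Sessions with
$T_u<2r$ have no free rounds, so we now assume $T_u\ge2r$.

We first show that the expert is regular with probability at least $1-2/T$. Regard
$R_t$ as a map on $\R^{T_u}$. It is known before round $t$. Let
$S_0=\sum_tR_t^\top G_tR_t$. By \eqref{eq:small}, the quadratic part of the
unmodified $g_u-f$ is at most $S_0/(32\ell)$. For free $t$ put
\[
Y_t=\one\{t\text{ is a probe},\ x_t\in A_t^\xi\}\,R_t^\top x_tx_t^\top R_t .
\]
Then $\|Y_t\|=\tr Y_t\le1$ and $\sum_t\E_tY_t=S_0/2$. By \eqref{eq:rls},
$\sum_t\tr Y_t\le4r\ell$, and for every $z$,
\[
\sum_tz^\top Y_tz\le2\|z\|^2+4f(z)\le6\|z\|^2 .
\]
We use a consequence of Lieb's theorem~\cite[Corollary 3.3]{tropp}: if $A$ is a fixed
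symmetric matrix and $Y$ is a random one, then
$\E\tr e^{A+Y}\le\tr e^{A+\ln\E e^Y}$. Since $0\preceq Y_t\preceq I$, we have
$\ln\E_te^{-Y_t}\preceq-\frac12\E_tY_t$. Iterating the inequality, and then its scalar
version, gives
\[
\E\tr\exp\Big(\tfrac14S_0-\sum_tY_t\Big)\le T,\qquad
\E\exp\Big(\tfrac14\tr S_0-\sum_t\tr Y_t\Big)\le1 .
\]
By Markov's inequality, with probability at least $1-2/T$ we have both
$\|S_0\|\le24+8\ln T\le32\ell$ and $\tr S_0\le16r\ell+4\ln T\le32r\ell$. These imply
regularity.

Next we compare $\Pen_u$ with $g_u(\mu)$, where $\mu=X\theta$ is the vector of mean
probe rewards. Let $\kappa_t=\|\theta-R_t\mu\|_{G_t}^2$. By \eqref{eq:rls},
\begin{equation}\label{eq:inc}
\kappa_t\le4\,\E_t\big[f_{t+1}(\mu)-f_t(\mu)\big].
\end{equation}
While $f_t(\mu)\le\tau$, we have $\|R_t\mu\|^2\le\tau/\lambda=1/\eta$, so the next
increment is at most $(1+\eta^{-1/2})^2\le3/\eta$. The increments made while
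$f_t(\mu)\le\tau$ thus total at most $\min\{f(\mu),4/\eta\}$. Therefore
\[
\E\sum_t\kappa_t\one\{f_t(\mu)\le\tau\}\le4\,\E\min\{g_u(\mu),4/\eta\}.
\]
Since $R_t\mu-\hat\theta_t\in W_{t,J+1}$, we have $\delta_{t,J+1}\le\kappa_t$. For
$j\le J$ we have
$\delta_{t,j}\le2\kappa_t+2\dist_{G_t}(R_t\mu-\hat\theta_t,W_{t,j})^2$. If the expert
is regular and $g_u(\mu)\le\tau$, these bounds and \eqref{eq:small} give
$\Pen_u\le2\sum_t\kappa_t\one\{f_t(\mu)\le\tau\}+2g_u(\mu)$. Otherwise we use
$\Pen_u\le2\Err_u\le2\tau+2(\Err_u-\tau)_+$. Together the two cases give
\begin{equation}\label{eq:pen}
\E\,\Pen_u\le10\,\E\min\{g_u(\mu),4/\eta\}+4\tau/T+2\E(\Err_u-\tau)_+ .
\end{equation}

We also need a converse for an expert $\xi^\circ$ with list $B^\circ$. The triangle
inequality gives
$g_u(\mu)\le f(\mu)+\sum_t\kappa_t+2\sum_t\sum_{j\le J}(b/a_j)\delta_{t,j}$. Taking
$v=\beta^\circ_{c_u}$ shows that $f(\mu)\le\lambda+T_u/T^2$. Remove the conditioning
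and use \eqref{eq:inc}, \eqref{eq:chain} and $\lambda U\lesssim D$. For $\xi^\circ$
we get
\begin{equation}\label{eq:comp}
\E\sum_ug_u(\mu)\lesssim D+bU\sum_{j\le J}H_j/a_j .
\end{equation}

\medskip\noindent\emph{Step 5: the scores.}
Consider a session with $T_u\ge2r$. Condition on everything up to its end except the
noise of its probes. No arm, context or label in the session depends on that noise.
So $y=\mu+\zeta$ with $\zeta\sim\mathcal N(0,\sigma_{c_u}^2I_n)$, while $\mu$ and all
the functions $g_u$ are fixed.

Write $g_u(z)=\|Fz-z_0\|^2$ with $F^\top F=Q+S\preceq2I$. Let $\chi=n/\tr(Q+S)$ and
$\Omega=I-\chi(Q+S)$. Since $|\tr(Q+S)-n|\le r\le n/2$, we have $\chi\in[2/3,2]$,
$\tr\Omega=0$, $\|\Omega\|\le3$ and
\[
\|\Omega\|_F\le|1-\chi|\sqrt n+\chi\|I-Q\|_F+\chi\|S\|_F\le6\sqrt r .
\]
Subtracting the same number from all scores does not change the distributions $P_u$.
We may therefore analyze
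\[
\tilde g_u=\hat g_u-\|\zeta\|^2
=\chi g_u(\mu)+2\chi(F\mu-z_0)^\top F\zeta-\zeta^\top\Omega\zeta .
\]
Its mean is $\chi g_u(\mu)\le2g_u(\mu)$. For a standard normal $Z$ and $|s|\le1/4$, we
have $\E e^{s(Z^2-1)}\le e^{2s^2}$. Separating the linear and quadratic terms by
Cauchy--Schwarz, and using $\eta\le1/64$, we find
\begin{equation}\label{eq:mgf}
\E e^{-\eta\tilde g_u}
\le\exp\big(-\eta\chi g_u(\mu)+8\eta^2\chi^2g_u(\mu)+4\eta^2\|\Omega\|_F^2\big)
\le\exp\big(-\tfrac\eta2g_u(\mu)+144\eta^2r\big).
\end{equation}
For shorter sessions, \eqref{eq:mgf} holds with $\tilde g_u=0$.

Telescoping the normalizing constants of $P_u$ gives, for any expert $\xi^\circ$,
\[
\sum_u\Big(\ln\E_{P_u}e^{\eta bT_u\alpha}-\ln\E_{P_u}e^{-\eta\tilde g_u}\Big)
\le2Nd\ell+\eta bT\alpha(\xi^\circ)+\eta\sum_u\tilde g_u(\xi^\circ).
\]
The first logarithm is at least $\eta bT_u\E_{P_u}\alpha$. By Jensen's inequality and
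\eqref{eq:mgf}, the conditional mean of $-\ln\E_{P_u}e^{-\eta\tilde g_u}$ is at least
\[
\E_{P_u}\big(1-e^{-\eta g_u(\mu)/2}\big)-144\eta^2r
\ge\tfrac\eta8\,\E_{P_u}\min\{g_u(\mu),4/\eta\}-144\eta^2r .
\]
Note that $Nd\ell/\eta+\eta rU\lesssim D$. If $\xi^\circ$ has list $B^\circ$ and
weights $a_j^\circ$, then \eqref{eq:comp} gives
\begin{equation}\label{eq:hedge}
\E\sum_u\E_{P_u}\big[bT_u\alpha+\min\{g_u(\mu),4/\eta\}\big]
\lesssim D+b\sum_{j\le J}\big(2^ja_j^\circ T+UH_j/a_j^\circ\big).
\end{equation}

\medskip\noindent\emph{Step 6: summing up.}
A forced round costs at most $2$. Sum \eqref{eq:round} over the free rounds, and apply
\eqref{eq:pen}, \eqref{eq:err} and \eqref{eq:hedge}. This gives
\[
\Reg\lesssim rU\ell+bkT+D/b+\sum_{j\le J}\big(2^ja_j^\circ T+UH_j/a_j^\circ\big).
\]
Choose $a_j^\circ$ by rounding $\sqrt{UH_j/(2^jT)}$ up to a positive multiple of
$\underline a$. This is a permitted weight, because $H_j\le2\ell$ and
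$T\underline a\ge32\ell$. Rounding costs at most $2m\underline aT\lesssim\ell^2bkT$.
Thus
\[
\Reg\lesssim\Gamma\sqrt{UT}+rU\ell+\ell^2\sqrt{kTD},
\qquad\Gamma=\sum_{j\le J}\sqrt{2^jH_j}.
\]
It remains to show that $\Gamma\lesssim\sqrt M$. First, $H_j\le\ln(2eN/2^j)$, so
$\Gamma\lesssim\sqrt{m\ln(eN/m)}$. Second, split the classes into blocks
$I_i=\{h:2^{i-1}<h\le2^i\}$ for $i\ge0$. Then $H_j\le\sum_{i\ge j}(i-j+2)\pi(I_i)$, and
\[
\Gamma\le\sum_i\sqrt{\pi(I_i)}\sum_{j\le i}\sqrt{2^j(i-j+2)}
\lesssim\sum_i\sqrt{2^i\pi(I_i)} .
\]
The term $i=0$ equals $\sqrt{\pi_1}$. For $i\ge1$, monotonicity of $\pi$ gives
$\sqrt{2^i\pi(I_i)}\le4\sum_{h\in I_{i-1}}\sqrt{\pi_h}$. Hence
$\Gamma\lesssim\sqrt{N_\pi}$, which proves \eqref{eq:main}.

For \eqref{eq:restart}, split the users into consecutive blocks of size between
$U_0=(2NdL)^4$ and $2U_0$, and restart NSB in each. Within a block,
$\ell\lesssim\ln(3NdL)$ and $\ell^{12}k^2N^2d\lesssim U_0$. So the last term of
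\eqref{eq:main} is $O(\sqrt L)$ per user. Finally, $\sqrt M\ge1$ is a concave function
of $\pi$, so averaging over the blocks proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:freq})]
We use unequal gaps, as in Lattimore~\cite{pareto}. The noise has unit variance. The
arms are $0$ and the basis vectors $e_h$ for even $h\le N$. Let
$\Delta_h=(\pi_hL)^{-1/2}$ and $\bar\beta=-\sum_{h\text{ even}}\Delta_he_h$. Odd classes
have model $\bar\beta$, and an even class $h$ has model $\bar\beta+2\Delta_he_h$. All
these vectors lie in the unit ball.

Condition on the history before a user. Let $t_h$ be the expected number of pulls of
$e_h$ under $\bar\beta$. Odd classes have total probability at least $1/2$, so they
contribute regret at least $\frac12\sum_{h\text{ even}}\Delta_ht_h$. If
$t_h\ge\pi_hL/16$, the term for $h$ is at least $\sqrt{\pi_hL}/32$.

Otherwise, the KL divergence from the session law under $\bar\beta$ to that under class
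$h$ is $2\Delta_h^2t_h\le1/8$. By Pinsker's inequality, $e_h$ is then pulled at most
$t_h+L/4\le L/2$ times in expectation under class $h$. That class contributes at least
$\pi_hL\Delta_h/2=\sqrt{\pi_hL}/2$.

So the regret per user is at least $\frac{\sqrt L}{32}\sum_{h\text{ even}}\sqrt{\pi_h}$.
This sum is at least $\frac12\sum_{h\ge2}\sqrt{\pi_h}$, which is at least
$\frac14\sqrt{N_\pi}$ because $\pi_1\le1/2$.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:minimax})]
\emph{Upper bound.}
For the plain algorithm, Step 1 with the chain $\{0\}\subset\R^d$ bounds the regret of
a round by $a(k+1)+2\varepsilon_t/a$. With \eqref{eq:err} and a tuned $a$, its regret is
\begin{equation}\label{eq:plain}
O\Big(\sqrt{kT(U\ln(2N)+Nd\ell)}\Big).
\end{equation}
This is the bound supplied by the reduction of~\cite{fr,fgmz}, and we do not claim it as
new. It accounts for the entry $Nd^2/U+d$ of $\Psi$. Applied to each user separately,
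with $N=U=1$, it accounts for $d^2$. The trivial bound $2UL$ accounts for $L$. The
remaining entry follows from \eqref{eq:main}, since $M\le N$ and
$\min\{UL,rU\ell\}\le U\sqrt{NL\ell}$.

\medskip\noindent\emph{Lower bound.}
All noise has unit variance. We have $\Psi\le\Psi_1+\Psi_2+\Psi_3$, where
\[
\Psi_1=\min\{L,d^2,Nd^2/U\},\quad\Psi_2=\min\{L,d,N\},\quad
\Psi_3=\min\{L,d,Nd^{3/2}/\sqrt U\}.
\]
For each $i$ we give a random environment, not depending on the algorithm, with regret
$\gtrsim U\sqrt{L\Psi_i}$. We may assume that the algorithm is deterministic. Let
$\mathcal H=\{\pm d^{-1/2}\}^d$. The first two constructions are standard~\cite{ls}.

For $\Psi_1$, consider $n$ rounds with context $\mathcal H$ and model $\Delta z$, where
$z$ is uniform on $\mathcal H$ and $\Delta=\min\{1,d/(2\sqrt n)\}$. Flipping one
coordinate of $z$ gives a KL divergence of $2n\Delta^2/d^2\le1/2$. So each coordinate of
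each played arm has the wrong sign with probability at least $1/4$, and the regret is at
least $n\Delta/2\ge\frac14\min\{n,d\sqrt n\}$. Give independent models of this kind to
$N'=\min\{N,U\}$ groups of $\lfloor U/N'\rfloor$ users each. The total regret is
$\gtrsim U\sqrt{L\Psi_1}$.

For $\Psi_2$ with $d=1$, use the same construction with $n=L$ and a fresh sign for each
user. For $d\ge2$, take arms $e_1,\dots,e_r$ and i.i.d.\ uniform classes with models
$\Delta e_1,\dots,\Delta e_r$, where $\Delta=\frac12\min\{1,\sqrt{r/L}\}$. Compare with
the zero model by Pinsker's inequality. On average the optimal arm is pulled at most
$L/r+(L\Delta/2)\sqrt{L/r}\le3L/4$ times. Each user thus has regret at least
$L\Delta/4$.

For $\Psi_3$ we may assume $d\ge256$, since otherwise $\Psi_3\le256\Psi_2$. Two earlier
ideas guide the construction. A hidden sign leaves only second-order information, as in
bandit phase retrieval~\cite{lh}. The environment can offer arms about which the
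posterior is still uncertain, as in Jin~\cite{jin}. Set
\[
n=\max\Big\{1,\Big\lfloor\frac{N-1}2\Big\rfloor\Big\}\ge\frac N4,\qquad
s=\min\Big\{\frac1{32},\ \frac n{400}\sqrt{\frac dU},\ \frac Ld\Big\},\qquad
\Delta=\sqrt{\frac{sd}L}\le1 .
\]
Draw $z_1,\dots,z_n$ independently and uniformly from $\mathcal H$. Each user is
independently \emph{active}, with probability $1$ if $N=2$ and $1/2$ otherwise. An active
user has model $\pm\Delta z_h$, with a fresh uniform index $h$ and sign. An inactive user
has model $0$. This uses at most $N$ classes. Let $\mathcal F_u$ be the observations from
the first $u$ users. In every round of user $u$, the context is
\[
\mathcal A_u=\Big\{x\in\mathcal H:\ \frac1n\sum_h
\E\big[e^{d(x^\top z_h)^2/4}\,\big|\,\mathcal F_{u-1}\big]\le3\Big\}.
\]
For uniform $x$ and fixed $z$, the variable $\sqrt d\,x^\top z$ is $1$-sub-Gaussian, so
$\E e^{d(x^\top z)^2/4}\le\sqrt2$. By Markov's inequality, $\mathcal A_u$ contains at
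least half of $\mathcal H$. It is also closed under negation.

\smallskip\noindent\emph{One user reveals little.}
Condition on $\mathcal F_{u-1}$. Let $\mathbb P_0$ be the session law under the zero
model, and $\mathbb P_h$ the equal mixture of the laws under $\pm\Delta z_h$. Then
\[
\Lambda=\frac{d\mathbb P_h}{d\mathbb P_0}=e^{-\mathcal V/2}\cosh\mathcal M,\qquad
\mathcal M=\sum_{t=1}^L\Delta(x_t^\top z_h)y_t,\qquad
\mathcal V=\sum_{t=1}^L\Delta^2(x_t^\top z_h)^2 .
\]
Let $\E_0$ average over uniform $h$, the posterior of $z_h$, and an independent session
drawn from $\mathbb P_0$. Jensen's inequality over $t$ and the definition of
$\mathcal A_u$ give $\E_0e^{\mathcal V/(4s)}\le3$. For every real $\omega$, we have
$\E_0e^{2\omega\mathcal M-2\omega^2\mathcal V}=1$. Cauchy--Schwarz with
$\omega=\pm(8s)^{-1/2}$ then gives $\E_0\cosh(\mathcal M/\sqrt{8s})\le\sqrt3$.

Now $-\mathcal V/2\le\Lambda-1\le\cosh\mathcal M-1$. Since $32s\le1$, the power series
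shows that $\cosh\mathcal M-1\le32s\cosh(\mathcal M/\sqrt{32s})$. Using
$\cosh^2x\le\cosh2x$, and $x^2\le e^x$ for $x\ge0$, we obtain
\begin{equation}\label{eq:chi}
\E_0(\Lambda-1)^2\le12s^2+1024\sqrt3\,s^2\le1800s^2 .
\end{equation}

Given $z_1,\dots,z_n$, the session law is a mixture in which $\mathbb P_h$ has weight at
most $1/n$. Replace that component by $\mathbb P_0$. The new mixture does not depend on
$z_h$, and it is at least $\mathbb P_0/2$ as a measure. KL divergence is at most
chi-square divergence, so the KL divergence from the true mixture to the new one is at
most $(2/n^2)\int(\Lambda-1)^2d\mathbb P_0$. Its expectation bounds the information that
the session gives about $z_h$, given $\mathcal F_{u-1}$ and the other vectors $z_{-h}$.
Independence of the $z_h$, the chain rule and \eqref{eq:chi} now give
\begin{equation}\label{eq:info}
\frac1n\sum_hI(z_h;\mathcal F_U)\le\frac1n\sum_hI(z_h;\mathcal F_U\mid z_{-h})
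\le\frac{3600\,Us^2}{n^2}\le\frac d{32}.
\end{equation}

\smallskip\noindent\emph{A good arm stays available.}
Let $\varrho(z)$ be the Hamming distance from $z$ to $\mathcal A_u$, so that
$\max_{x\in\mathcal A_u}x^\top z=1-2\varrho(z)/d$. For fixed $\mathcal A_u$ and uniform
$z$, the bounded differences inequality gives
$\E e^{\omega(\varrho-\E\varrho)}\le e^{\omega^2d/8}$. Since $\Pr(\varrho=0)\ge1/2$, it
also gives $\E\varrho\le\sqrt{d\ln2/2}$. Apply the Donsker--Varadhan inequality to the
posterior of $z_h$, average over $h$ and $\mathcal F_{u-1}$, and use \eqref{eq:info}:
\[
\frac1n\sum_h\E\varrho(z_h)\le\sqrt{\frac{d\ln2}2}
+\inf_{\omega>0}\Big(\frac d{32\omega}+\frac{\omega d}8\Big)\le\frac d4 .
\]
So the best arm earns at least $L\Delta/2$ in expectation on an active user.

\smallskip\noindent\emph{The learner does not find it.}
By \eqref{eq:chi}, $\E_0\Lambda^2\le3$, and by Jensen's inequality,
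$\E_0\mathcal V\le4s\ln3$. The learner's expected reward on an active user is at most
\[
\E_0\big[\Lambda\sqrt{L\mathcal V}\big]\le\sqrt{12Ls\ln3}\le4L\Delta/\sqrt d\le L\Delta/4 .
\]
Hence $\Reg\ge UL\Delta/8=U\sqrt{Lsd}/8\gtrsim U\sqrt{L\Psi_3}$.
\end{proof}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Regret per user for large $U$ & Additional requirements\\\hline
Separate linear bandits~\cite{oful} & $\tilde O(d\sqrt L)$ & none\\\hline
LCB~\cite{zb} & $O(\sqrt{L\min\{K,N\}\ln N})$ & recoverable i.i.d.\ mixture\\\hline
mUCB~\cite{hong} & $O(\sqrt{NL\ln L})$ & known models\\\hline
BRESS~\cite{duong26} & $\tilde O(N\sqrt L+d^2)$ & fixed ellipsoid, norms bounded below\\\hline
Regression reduction~\cite{fr,fgmz} & $O(\sqrt{L\min\{K,d\}\ln N})$ & none\\\hline
NSB (Theorem~\ref{thm:upper}) & $O(\sqrt{LM}+r\ln(3NdL))$ & none\\\hline
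Lower bound (Theorem~\ref{thm:freq}) & $\Omega(\sqrt{LN_\pi})$ & $K,d\ge N$, $\max_h\pi_h\le\frac12$, large $L$\\\hline
\end{tabular}
\caption{Bounds for sessions of length $L$, with $M=\min\{N_\pi,m\ln(eN/m)\}$.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} sets these results beside earlier ones. For $N\ge2$ we always
have $M\lesssim\min\{K,N\}\ln N$, so the leading term of NSB is never larger in order than
that of LCB. Suppose $K,d\ge N$. For equally frequent classes, the factor $N\ln N$ becomes
$N$. For $\pi_h\propto h^{-2}$ it becomes $O(\ln^2N)$, and for $\pi_h\propto h^{-3}$ it
becomes a constant. The gain requires sessions long enough for $\sqrt{LM}$ to dominate the
cost $r\ln(3NdL)$ of forced rounds. For equal frequencies this means
$L\gtrsim N\ln^2(3NdL)$.

Theorem~\ref{thm:minimax} describes how quickly the limit is approached. For
$2\le N\le d$ and $L\ge d^2$, the minimax regret per user is $\sqrt{L\Psi}$ up to
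logarithmic factors, where the order of $\Psi$ is as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
U&[1,N]&[N,Nd]&[Nd,N^2d]&[N^2d,d^3]&[d^3,\infty)\\\hline
\Psi&d^2&Nd^2/U&d&Nd^{3/2}/\sqrt U&N
\end{array}
\]
Earlier methods attain the first three columns. Our lower bound shows that the plateau in
the third column cannot be avoided, and NSB attains the last two. When $N$ is much smaller
than $d$, about $d^3$ users are necessary and sufficient to reach the rate for known
models, whatever the value of $N$.

\section{Conclusion}
We have shown that a new user costs order $\sqrt L\sum_h\sqrt{\pi_h}$ in regret once
sessions are long and enough users have been seen. Neither the models nor the frequencies
need to be known or identifiable. We have also determined the minimax regret for every
number of users, up to logarithmic factors.

The results have limits. They are statistical: NSB enumerates an exponentially large net,
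and we report no experiments. Theorem~\ref{thm:upper} does not allow contexts to react to
the rewards of the current user. It holds for every $K$, but we prove that its leading
term is optimal only for $K,d\ge N$. The lower bound in Theorem~\ref{thm:minimax} uses up
to $2^d$ arms and contexts that depend on earlier users. Fewer users may suffice with
small arm sets or i.i.d.\ contexts.

\end{document}
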